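# Average-Case Hardness of Random-Model *NK* Landscapes from Noisy *k*-XOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An *NK* fitness landscape is a sum of $N$ random tables, each of which reads $K+1$ bits of a string of length $N$. Thompson and Wright showed that adjacent-model landscapes can be optimized in polynomial time for $K=O(\log N)$, and that the problem is NP-complete without adjacency. They suggested that hard instances might nevertheless be rare under Kauffman's random model. We show that for large $K$ this would contradict the conjectured hardness of noisy $k$-XOR with $n^{k/2-1}$ random equations.

Assume that conjecture for fixed $k$ and fixed noise rate. Then for $31\le K=O(\log N)$, every algorithm that guarantees 97% of the optimal fitness needs superpolynomial time on a $1-o(1)$ fraction of random-model landscapes. Assume it also for $k=O(\log\log n)$ and inverse polylogarithmic noise rate. Then for $K$ a sufficiently large multiple of $\log N$, every polynomial-time algorithm, with or without a guarantee, finds the optimum with probability $o(1)$. Both results concern Kauffman's own distribution, with no planted solution. The main tool is a reduction from noisy $k$-XOR to random constraints defined by Hadamard codes.

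## 1 Introduction

Random test problems are used to compare optimization methods because they are thought to be difficult. NP-completeness does not justify this belief, since a random generator may never produce the instances that a completeness proof constructs.

The *NK* landscapes of Kauffman (1993) are a standard example. The fitness of a binary string of length $N$ is a sum of $N$ component functions. Each is a table of independent uniform values from $[0,1]$, indexed by one position, or *locus*, and by $K$ others. These others are neighboring loci in the *adjacent* model and randomly chosen loci in the *random* model.

Thompson and Wright (1996) gave a polynomial algorithm for the adjacent model with $K=O(\log N)$, and proved NP-completeness for arbitrary tables and neighborhoods. (See also Weinberger (1995) and Wright, Thompson and Zhang (2000).) They found the contrast surprising, because the two models have nearly the same correlation function and behave alike under hill-climbing. They ended by suggesting that only a small proportion of random-model landscapes might be hard.

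We prove the opposite for large $K$, under hypotheses about noisy parity equations which are stated in Section 3.

1. **Algorithms with a guarantee** (Theorem 5.1 and Corollary 5.2). Assume Hypothesis A, and let $31\le K=O(\log N)$. Every algorithm that always returns at least 97% of the optimal fitness takes superpolynomial time on almost all random-model landscapes. The optimum is almost always below $0.82N$. Yet for any $\theta<1$ and all sufficiently large $K$ in this range, a polynomial algorithm can almost never certify that it is below $\theta N$.

2. **Arbitrary heuristics** (Theorem 5.7). Assume the stronger Hypothesis B, and let $C_0\ln N\le K=O(\log N)$, where $C_0$ is an absolute constant. Every polynomial algorithm finds the optimal string with probability $o(1)$.

The adjacent model is polynomial throughout both ranges.

The difficulty is that a random table has almost no correlation with any parity function, so there seems to be no place in it for a parity equation. However, a large random table does contain a small linear code on which its values are high. We convert independent parity equations into constraints saying that the bits read by a table lie in a translate of such a code. We then translate the table to match. For the second result we correct this construction so that the hidden string can be the optimum of a typical landscape.

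## 2 Applications

The first result applies to branch and bound, integer programming, dynamic programming, and any other method that guarantees the quality of its answer. The second applies also to hill-climbing, simulated annealing, and genetic algorithms with any crossover operator, even if they can inspect all the tables.

We know of no earlier reduction showing that typical *NK* landscapes are hard. Gao and Culberson (2002) studied a decision problem with random 0–1 tables and found large easy regions. Hwang et al. (2018) showed that the interaction structure affects the number of local optima. Chen and Tang (2025) proved overlap gap properties for the adjacent model with $K$ proportional to $N$. For two other random search problems, the symmetric perceptron and number partitioning, Vafa and Vaikuntanathan (2025) derived hardness from lattice assumptions.

Our first reduction also applies to random constraint satisfaction. Feige (2002) introduced the hardness of refuting random conjunctions of many literals as a separate assumption. Barak, Kindler and Steurer (2013) made a corresponding assumption for general predicates. Kothari et al. (2017) proved such hardness against sum-of-squares algorithms for predicates supporting a pairwise independent distribution. Chan (2016) proved worst-case hardness for linear predicates of this kind. Theorem 4.1 derives average-case hardness for these binary linear predicates, against all polynomial algorithms, from the hardness of parity alone. The familiar reduction, from planted constraints to parity, goes in the other direction (Feldman, Perkins and Vempala, 2015).

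Several ideas are borrowed. Håstad (2009) showed by a second moment argument that a random predicate contains a copy of the Hadamard predicate, and Section 4.2 is a weighted form of that argument. Treating half of a parity equation as one variable is standard in spectral algorithms (Allen, O'Donnell and Witmer, 2015). Like Bresler and Harbuzova (2026), we preserve independence by using each equation only once. Comparing planted and unplanted instances by a change of measure follows Juels and Peinado (2000) and Achlioptas and Coja-Oghlan (2008).

## 3 Formalization

We identify $\{0,1\}$ with the field $\mathbb F_2$ and write $[N]=\{1,\dots,N\}$.

For each $i\in[N]$, the *scope* $S_i$ lists $i$ followed by a uniformly random sequence of $K$ distinct other loci. The table $f_i:\mathbb F_2^{K+1}\to[0,1]$ has uniform entries. All choices are independent. Writing $f_i[x]$ for the entry selected by the bits of $x$ on $S_i$, the random-model landscape is

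$$f(x)=\sum_{i=1}^N f_i[x].$$

We always assume $K=O(\log N)$, so that there are polynomially many entries. Algorithms may be randomized, and they read entries one binary digit at a time. Our reductions sample from explicit Lipschitz densities. Working to polynomially many digits changes the relevant probabilities by at most $2^{-N}$, and we ignore this error.

**Lemma 3.1** *With probability $1-o(1)$, $\max f<0.82N$.*

*Proof.* A uniform variable $X$ satisfies $E\,e^{\lambda X}\le e^\lambda/\lambda$. With $\lambda=1/0.18$, Markov's inequality gives $P(f(x)\ge0.82N)\le(0.18e)^N$. There are $2^N$ strings, and $0.36e<1$. □

We next define the problem that we reduce from. For $s\in\mathbb F_2^n$ and a tuple $A$ of elements of $[n]$, let $s(A)$ be the sum of the corresponding bits of $s$. For even $k\ge6$, an instance of $\mathrm{XOR}(n,k,\eta)$ consists of

$$m=n^{k/2-1}$$

independent *equations* $(A,b)$, with $A$ uniform in $[n]^k$. In the *null* case, $b$ is a uniform bit. In the *planted* case, $b=s(A)+\varepsilon$. Here $s$ is a uniform secret common to all equations, and each noise bit $\varepsilon$ is 1 with probability $\eta$.

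A sequence of these problems with $n\to\infty$ is *easy* if randomized circuits of size $m^{O(1)}$ distinguish the two cases with error probability tending to zero.

**Hypothesis A.** *No sequence with fixed $k$ and fixed $\eta\in(0,1/2)$ is easy.*

**Hypothesis B.** *No sequence with $k=O(\log\log n)$ and $(\log n)^{-O(1)}\le\eta<1/2$ is easy.*

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003), and are also called sparse learning parity with noise. The usual conjecture is that hardness persists for all $m\ll n^{k/2}$ (see Bresler and Harbuzova, 2026). Hypothesis A is its nonuniform form, with a factor of $n$ to spare. At this density the known refutation algorithms take time about $\exp(n^{2/(k-2)})$ (Raghavendra, Rao and Schramm, 2017), and there are matching sum-of-squares lower bounds (Kothari et al., 2017). Those lower bounds allow $k$ to grow. Hypothesis B is nevertheless stronger and less studied, and we use it only in Section 5.2.

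## 4 Polynomial Reductions

### 4.1 From parity equations to Hadamard constraints

We describe the constraints that we need by means of a *Hadamard oracle* with parameters $u,D,\eta$. A query consists of a *root* $j_1\in[u]$ and distinct nonzero vectors $a_1,\dots,a_v\in\mathbb F_2^D$. Shorter vectors are padded with zeros. The oracle returns a uniformly random sequence $j_2,\dots,j_v$ of distinct elements of $[u]\setminus\{j_1\}$, together with a vector $b\in\mathbb F_2^v$.

For the *null* oracle, $b$ is uniform. For the *planted* oracle with secret $y\in\mathbb F_2^u$,

$$b_l=y_{j_l}+\langle a_l,c\rangle+\varepsilon_l\qquad(1\le l\le v),$$

where $c$ is uniform in $\mathbb F_2^D$ and the $\varepsilon_l$ are independent noise bits of rate $\eta$. Each answer uses fresh randomness. If $G$ is the matrix with rows $a_l$, a planted answer is the restriction of $y$ plus $Gc+\varepsilon$. Apart from noise, it leaves at most $2^D$ possibilities for as many as $2^D-1$ bits of $y$.

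We now construct such answers from parity equations. Put

$$R=2^D,\qquad r=R-1,\qquad k=16R-6,\qquad n=\lceil u^{1/(8R-6)}\rceil,\qquad V=n^{8R-6}.$$

Thus $m=n^2V$. Split the tuple of each equation into a *head* of length $8R$ and a *tail* of length $8R-6$. We identify the set of tails with $[V]$. The new secret will be $y_B=s(B)$ for $B\in[u]$.

Choose a block $g_h\in[n]^{16}$ for each nonzero $h\in\mathbb F_2^D$. For nonzero $a$, let $A_a$ be the concatenation, in a fixed order, of the $R/2$ blocks $g_h$ with $\langle a,h\rangle=1$. We call the family of heads $(A_a)_{a\ne0}$ a *hub*. For every $s$, the parities of a hub form a Hadamard codeword:

$$s(A_a)=\langle a,c_0\rangle,\qquad\text{where }c_0=\sum_{h\neq0}s(g_h)\,h.\tag{1}$$

**Constraints(instance)**

1. Divide the equations into $r$ lists of length $m'=\lfloor m/r\rfloor$, indexed by the nonzero $a\in\mathbb F_2^D$.
2. Call a choice of one equation from each list a *match* if its heads form a hub. By enumerating the hubs, greedily construct a maximal family of disjoint matches. Keep $nV$ of them, and fail if there are fewer.
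3. For each match, choose a uniform $c'\in\mathbb F_2^D$. Record at position $a$ the tail $B_a$ and the bit $b_a+\langle a,c'\rangle$, where $b_a$ is the right side of the equation from list $a$.
4. Discard each record whose tails are not distinct elements of $[u]$. File the others under the tail at one fixed position $a^*$. Fail if some $j\in[u]$ has fewer than $\sqrt n$ records.

*Algorithm 1*

**Theorem 4.1** *Let $u\to\infty$, $D\ge2$, and $2^D=O(\log\log u)$. Given an instance of $\mathrm{XOR}(n,k,\eta)$, Algorithm 1 takes time $u^{O(1)}$ and fails with probability $o(1)$. Conditional on success, its records simulate the Hadamard oracle exactly for up to $\sqrt n$ queries at each root. A null instance gives the null oracle, and a planted instance gives a planted oracle.*

*Proof.* Since $\ln n\ge(\ln u)/8R$, the number $n$ eventually exceeds every fixed power of $\ln u$ and of $(2r)^r$. Also $(1-1/n)^{8R}\le u/V\le1$. There are $n^{16r}\le V^3$ hubs, which gives the time bound.

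We first show that step 2 rarely fails. Let $X$ be the number of matches. Let $X_2$ be the number of ordered pairs of matches sharing an equation, including equal pairs. For a nonempty set $J$ of positions, let $H_J$ be the number of possible restrictions $(A_a)_{a\in J}$ of a hub. Every such restriction extends to the same number of hubs. Put $\lambda=m'/n^{8R}\le1$. Counting pairs by the set $J$ of lists in which they use the same equation gives

$$E X_2\le(EX)^2\sum_{J\ne\emptyset}\frac1{\lambda^{|J|}H_J}.$$

If $|J|=1$, the denominator is $m'$. Two distinct heads of a hub together contain $3R/4$ different blocks, so $H_J\ge n^{12R}$ if $|J|\ge2$. In this case the denominator is at least

$$\lambda^r n^{12R}\ge(2r)^{-r}n^{-4R+4}\,n^{12R}\ge n^{8R}\ge m'.$$

Hence $EX_2\le2^r(EX)^2/m'$. Disjoint choices of equations are independent, so $\operatorname{Var}X\le EX_2$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,

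$$X\ge\tfrac12EX\qquad\text{and}\qquad X_2\le\sqrt n\,2^r(EX)^2/m'.$$

By Turán's theorem, a graph with $X$ vertices and $L$ edges has an independent set of size at least $X^2/(X+2L)$. There are therefore at least $X^2/X_2$ disjoint matches. One match meets at most $r$ of these. So every maximal disjoint family has size at least

$$\frac{X^2}{rX_2}\ge\frac{m'}{r\,2^{r+2}\sqrt n}\ge nV.$$

Step 2 looks only at heads. Conditional on the heads and on $s$, the selected tails are still independent and uniform, and the noise bits retain their distribution. In the null case the recorded bits are independent and uniform. In the planted case, equation (1) shows that they are

$$s(B_a)+\langle a,c_0+c'\rangle+\varepsilon_a,$$

and $c_0+c'$ is uniform.

Each record is filed under a given $j$ with probability $V^{-1}\prod_{i=1}^{r-1}((u-i)/V)=(1-o(1))/V$. By the Chernoff bound, step 4 fails with probability at most $ue^{-\Omega(n)}=o(1)$. Conditional on which records are filed under which roots, their other tails are uniform and distinct, as required.

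To answer a query, take the next unused record filed under its root. Choose an invertible linear map $L$ with $La_1=a^*$, and return the contents of positions $La_1,\dots,La_v$. The distribution is correct because $\langle La,c\rangle=\langle a,L^{\mathsf T}c\rangle$ and $L^{\mathsf T}c$ is uniform. □

**Corollary 4.2** *Assume Hypothesis A, and fix integers $v\ge2$ and $\Delta\ge1$. Given $\Delta u$ random conjunctions of $v$ literals on $u$ variables, a polynomial algorithm can certify only with probability $o(1)$ that no assignment satisfies a fraction $1/(3v)$ of them.*

*Proof.* Choose $D$ with $2^{D-1}\le v<2^D$, and query uniformly random roots. Convert each answer into the conjunction asserting that variable $j_l$ equals $b_l$ for every $l$. The null oracle gives a random formula. With a planted oracle, $y$ satisfies each conjunction independently with probability at least $(1-v\eta)/(2v)$, which exceeds $1/(3v)$ for small $\eta$. A certifier with success probability bounded away from zero, applied to $\lceil\ln u\rceil$ formulas, would distinguish the two cases. □

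### 4.2 Linear codes in random tables

Let $G:\mathbb F_2^d\to\mathbb F_2^v$ be a random injective linear map, and put $Q=2^d$. Let $\pi_j$ be the maximum of $P(Gc_1=z_1,\dots,Gc_j=z_j)$ over linearly independent $c_1,\dots,c_j$ and arbitrary $z_1,\dots,z_j$.

Let $W_z$, for $z\in\mathbb F_2^v$, be independent nonnegative variables with mean 1 and second moment at most $M$. The average weight of a code is

$$Y=E_G\prod_{c\ne0}W_{Gc}.$$

**Lemma 4.3** *We have $EY=1$ and*

$$\operatorname{Var}Y\le\sum_{j=1}^d2^{2+j(2d-j)}\,\pi_j\,M^{2^j-1}.\tag{2}$$

*Proof.* Injectivity gives $EY=1$. Take an independent copy $G'$. If the two images intersect in dimension $j$, the product of the two weights has expectation at most $M^{2^j-1}$. The image of $G'$ has at most $4\cdot2^{j(d-j)}$ subspaces of dimension $j$. A basis of one of them has at most $2^{jd}$ possible lists of preimages, so it lies in the image of $G$ with probability at most $2^{jd}\pi_j$. Summing over $j\geq1$ proves (2). □

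We use two distributions of $G$. The first gives an explicit bound on $K$. The second will allow one bit of a constraint to be revealed. In both proofs we use $2^j\le jQ/d$ for $1\le j\le d$.

**Lemma 4.4** *Let $v\ge32$ and $Q/2\le v<Q$. Let the rows of $G$ be uniformly random distinct nonzero vectors. If $M=4$, then $\operatorname{Var}Y\le2^{-12}$. For every fixed $M$, $\operatorname{Var}Y\to0$ as $v\to\infty$.*

*Proof.* A hyperplane has only $Q/2-1$ nonzero vectors, so $G$ is injective. The number of choices for the first $Q/2$ rows is

$$(Q-1)(Q-2)\cdots(Q/2)=\tfrac12\,Q!/(Q/2)!\ge\tfrac12(2Q/e)^{Q/2}.$$

Prescribing $Gc_1,\dots,Gc_j$ confines each row to a set of size $Q2^{-j}$. Since $e/2<2^{0.45}$,

$$\pi_j\le2^{1-(j-0.45)Q/2}.$$

The $j$th term of (2) is therefore at most $8\,(Q^2\,2^{-Q/4}M^{Q/d})^j$. This proves the last assertion.

For $j=1$ we need a better estimate. The rows are then confined to two classes of size $Q/2$. The number of choices for the first $Q/2$ rows is largest when they are divided equally, and is at most $2^{-Q/2}\prod_{0\le i<Q/4}(Q-2i)^2$. The total number of choices is at least $\prod_{0\le i<Q/4}(Q-2i-2)^2$. The ratio telescopes to give $\pi_1\le4\cdot2^{-Q/2}$.

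Now let $M=4$. The binary logarithm of the first term of (2) is at most $2d+5-Q/2$. For $j\ge2$ it is at most

$$1+j(2d-j)-(j-0.45)Q/2+2^{j+1}.$$

For $d=6$ the six bounds are $-15$, $-20.6$, $-37.6$, $-48.6$, $-45.6$ and $-12.6$, so the sum is below $2^{-12}$. For $d\ge7$, replace $j(2d-j)$ by $d^2$. The resulting expression is convex in $j$, and is at most $-Q/4$ at $j=2$ and $j=d$. The bound for $j=1$ is also at most $-Q/4$. Thus the sum is at most $d\,2^{-Q/4}<2^{-12}$. □

**Lemma 4.5** *Fix $M$, let $\alpha$ be sufficiently large, and suppose that $\alpha/2\le v\le2\alpha$ and $640\alpha\le Q<1280\alpha$. There is an explicit distribution of $G$ for which every three rows are linearly independent and $\operatorname{Var}Y\le0.95^v$.*

*Proof.* Let $S$ be the set of vectors in $\mathbb F_2^d$ that begin with 1000, 0100, 0010, 0001 or 1111. Any three distinct elements of $S$ are linearly independent, and $|S|=5Q/16\ge100v$.

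A nonzero linear form takes each value on at most $4/5$ of $S$. Hence a uniform element of $S$ satisfies $j$ independent affine conditions with probability at most $\min(4/5,\,3.2\cdot2^{-j})\le0.9^j$.

Draw the rows independently from $S$, and condition on their being distinct and spanning $\mathbb F_2^d$. This event has probability at least $0.99^v-Q\,0.8^v\ge0.98^v$. Therefore $\pi_j\le0.92^{jv}$. The $j$th term of (2) is at most $4(Q^2M^{Q/d}\,0.92^v)^j$, and $Q^2M^{Q/d}=e^{o(v)}$. □

## 5 Average-Case Hardness

Both of our constructions place the secret in a set $U$ of loci. For a large integer $\alpha$, let

$$u=\min(N,\lceil\alpha N/K\rceil),\qquad U=[u].$$

Let $v_i$ be the number of loci of $S_i$ in $U$. Call table $i$ *regular* if $\min(K+1,\alpha/2)\le v_i\le2\alpha$. If $K\le\alpha$, every table is regular. Otherwise $v_i$ is a hypergeometric variable of mean $\alpha+o(1)$, plus 1 if $i\in U$. By the Chernoff bound, a table is irregular with probability at most $2e^{-\alpha/10}$.

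Each construction has a distinguished string $x$, whose bits outside $U$ are known. The *subtable* of $f_i$ is the function on $\mathbb F_2^{v_i}$ obtained by fixing the loci outside $U$ to these values. Entries outside the subtables will always be independent and uniform.

Except with probability $N^{-\omega(1)}$, no locus lies in more than $\ln^2N$ scopes. It will follow that, with probability $1-o(1)$, we make only polylogarithmically many queries at each root. This is within the allowance of Theorem 4.1.

### 5.1 The $K\ge31$ case

A *$\theta$-certifier* is an algorithm that answers "yes" or "don't know", and never answers "yes" on a landscape with $\max f\ge\theta N$.

**Theorem 5.1** *Assume Hypothesis A. For each $\theta\in(0,1)$ there is a $K_0$ such that, for $K_0\le K=O(\log N)$, every polynomial $\theta$-certifier answers "yes" on a random-model landscape with probability $o(1)$. For $\theta=0.85$ one can take $K_0=31$.*

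*Proof.* Put $\rho=1/4$ if $\theta=0.85$, and $\rho=1-\theta$ otherwise. Call an entry *high* if it is at least $1-\rho$. We will choose constants $\alpha\ge64$ and $\eta>0$, and we take a Hadamard oracle with fixed $D$ such that $2^D>2\alpha$.

Draw the scopes from the random model, and let $x$ be zero outside $U$. Give irregular tables uniform subtables. For a regular table with $v_i=v\ge32$, do the following.

1. Draw $T:\mathbb F_2^v\to[0,1]$ with independent uniform entries.
2. Among the matrices of Lemma 4.4, choose the first $G$ for which $T(Gc)$ is high for all $c\ne0$. If there is none, choose the first matrix.
3. Query the oracle with the rows of $G$, taking as root the first locus of $S_i$ in $U$. Replace the other loci of $S_i$ in $U$ by those returned.
4. Let the subtable be $z\mapsto T(z+b)$, where $b$ is the vector returned.

The search in step 2 has constant size. If $i\in U$, then $i$ is the root, so step 3 preserves the distribution of the scope.

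With the null oracle, the answer is independent of $T$. The result is therefore exactly a random-model landscape.

With a planted oracle, let $x$ agree with $y$ on $U$. Then $f_i[x]=T(Gc+\varepsilon)$ for every regular table. Apply Lemma 4.4 with $W_z=1/\rho$ when $T(z)$ is high and $W_z=0$ otherwise, so that $M=1/\rho$. The search in step 2 fails only if $Y=0$, which has probability at most $\operatorname{Var}Y$. The choice of $G$ depends only on which entries are high, and given this information a high entry has mean $1-\rho/2$. Considering only $c\ne0$ and $\varepsilon=0$, we obtain

$$E f_i[x]\ge(1-2e^{-\alpha/10})(1-2\alpha\eta)\cdot\min_v\Big[(1-\operatorname{Var}Y)(1-2^{-d})\Big](1-\rho/2),\tag{3}$$

where the minimum is over the regular values of $v$.

For $\rho=1/4$ and $K\ge31$, the factors after the dot have product at least $(1-2^{-12})(63/64)(7/8)>0.86$. For other $\theta$, their product tends to $(1+\theta)/2$ as $K_0$ and $\alpha$ grow. In either case we can choose $\alpha$, and then $\eta$, so that (3) exceeds $\theta$ by a constant. Given $y$, the values $f_i[x]$ are independent. Hence $f(x)\ge\theta N$ except with probability $e^{-\Omega(N)}$.

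Suppose that a certifier answers "yes" with probability at least $\delta>0$ for infinitely many $N$. Construct $\lceil\ln N\rceil$ landscapes, and report "null" if it answers "yes" on any of them. The error probability tends to zero for both oracles. By Theorem 4.1, this contradicts Hypothesis A. □

**Corollary 5.2** *Assume Hypothesis A, and let $31\le K=O(\log N)$. Suppose that an algorithm returns a string of fitness at least $0.97\max f$ whenever it halts. Then for every constant $c$, it takes more than $N^c$ steps on a random-model landscape with probability $1-o(1)$.*

*Proof.* Run it for $N^c$ steps, and answer "yes" if it returns a string of fitness below $0.82N$. Since $0.82/0.97<0.85$, this is a $0.85$-certifier. By Lemma 3.1, its probability of answering "yes" is within $o(1)$ of the probability that the algorithm halts in time. □

### 5.2 The $K=\Theta(\log N)$ case

In the planted case above, $x$ is fitter than the optimum of a typical landscape. A heuristic could overlook such strings and still succeed on typical inputs. To cover all heuristics, we must plant a string that is statistically like an ordinary optimum.

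Let $\Lambda(\beta)=\ln\int_0^1e^{\beta t}dt$. Choose $\beta>0$ so that $\beta\mu-\Lambda(\beta)=\ln2$, where $\mu=\Lambda'(\beta)$. Numerically, $\beta\approx5.26$ and $\mu\approx0.815$. The function

$$w(t)=e^{\beta t-\Lambda(\beta)}$$

is a probability density on $[0,1]$ with mean $\mu$. Put $M=\int_0^1w^2$.

In the *planted model*, $x$ is uniform and the landscape is drawn as in the random model, except that the $N$ entries $f_i[x]$ have density $w$. Relative to the random model for $f$ and counting measure for $x$, the pair $(f,x)$ has density

$$2^{-N}\prod_iw(f_i[x])=e^{\beta(f(x)-\mu N)}.\tag{4}$$

We use two consequences of the Berry–Esseen theorem for a sum of $L$ independent variables of density $w$. An interval of length $\ell\ge1$ has probability $O(\ell/\sqrt L)$. An interval of sufficiently large constant length, within $\sqrt L$ of the mean, has probability $\Omega(1/\sqrt L)$.

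We begin by locating the optimum. Let

$$\tau=\mu N-\frac{\ln N}{2\beta}-\ln\ln N,\qquad I=[\tau,\ \mu N+\ln N].$$

**Lemma 5.3** *There is a constant $C_0$ such that, for $K\ge C_0\ln N$, a random-model landscape has $\max f\in I$ with probability $1-o(1)$.*

*Proof.* The exponential Markov inequality gives $P(f(x)>\mu N+\ln N)\le2^{-N}N^{-\beta}$, which proves the upper bound.

Put $p=P(f(x)\ge\tau)$ and

$$\bar p=e^{N\Lambda(\beta)-\beta\tau}=2^{-N}\sqrt N(\ln N)^\beta.$$

Then $p\le\bar p$. Changing the density of the summands to $w$, and considering an interval of constant length just above $\tau$, gives $p=\Omega(\bar p/\sqrt N)$. The number $Z$ of strings of fitness at least $\tau$ thus satisfies $EZ=2^Np\to\infty$.

Let $P_h$ be the probability that two given strings $x,x'$ at distance $h\ge1$ both have fitness at least $\tau$. They select the same entry of a table with probability at most $\phi=(1-h/N)^K$, independently for different tables. Condition on the scopes, and let $J$ be the number of shared entries. If $J=0$, the two fitnesses are independent. In general, Markov's inequality applied to $e^{\beta(f(x)+f(x'))}$ and to its square root bounds the conditional probability by

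$$\bar p^{\,2}M^J\qquad\text{and by}\qquad\bar p\,\gamma^{N-J},$$

where $\gamma=e^{2\Lambda(\beta/2)-\Lambda(\beta)}<1$. Averaging over scopes gives

$$P_h\le p^2+\bar p^{\,2}\big((1+M\phi)^N-1\big),\qquad P_h\le\bar p\,e^{-(1-\gamma)(1-\phi)N}.$$

Fix $x$, and sum over $x'$ in three ranges.

- If $h\ge N/4$, then $\phi\le N^{-3}$ for large $C_0$. The first bound gives $P_h\le(1+o(1))p^2$.
- At most $e^{0.57N}$ strings have $h<N/4$. Those with $\phi\le1/(10M)$ contribute at most $e^{0.67N}\bar p^{\,2}=o(2^Np^2)$.
- For the remaining strings, $Kh/N\le\ln(10M)$, so $1-\phi=\Omega(Kh/N)$. By the second bound they contribute at most $\bar p\sum_{h\ge1}N^he^{-\Omega(Kh)}$. For large $C_0$ this is at most $\bar p/N=o(p)$.

Thus $EZ^2\le(1+o(1))((EZ)^2+EZ)$, and Chebyshev's inequality completes the proof. □

We now simulate the planted model with a Hadamard oracle. For the rest of this section, let $C_0\ln N\le K=O(\log N)$ and

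$$\alpha=\lceil1000\ln K\rceil,\qquad\sigma=K^{-7},\qquad\eta=K^{-8}.$$

Take $Q=2^d$ and the distributions of $G$ from Lemma 4.5, and put $D=d$. Densities of subtables are relative to independent uniform entries. We want each subtable, after translating the entry selected by $x$ to the origin, to have density $w(T(0))$.

For regular $v$ and $T:\mathbb F_2^v\to[0,1]$, define

$$Y_T(z)=E_G\prod_{c\ne0}w(T(z+Gc)).$$

A *trial* draws $G$, and then draws $T$ with independent entries, of density $w$ on the image of $G$ and uniform elsewhere. It *accepts* with probability

$$\frac{1-\sigma}{\max\big(1,\ \max_cY_T(Gc)\big)}.$$

Let $\varepsilon$ be an independent noise vector of rate $\eta$. Let $\Psi$ be the density of $T(\cdot+\varepsilon)$ on the event of acceptance, so that its total mass is the probability of acceptance.

**Lemma 5.4** *Given $G$ and acceptance, the distribution of $T$ is invariant under translation by the image of $G$. For large $N$, we have $\Psi(T)\le w(T(0))$ for every $T$, and the probability of rejection lies between $\sigma$ and $2\sigma$.*

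*Proof.* Both the density $\prod_cw(T(Gc))$ and the acceptance probability are invariant under these translations. This proves the first assertion.

Before the acceptance step, $T$ has density $w(T(0))Y_T(0)$. The acceptance probability is at most $(1-\sigma)/Y_T(0)$, so the density of $T$ on acceptance is at most $(1-\sigma)w(T(0))$. Values of $w$ differ by a factor of at most $e^\beta$. Hence

$$\Psi(T)\le(1-\sigma)E_\varepsilon w(T(\varepsilon))\le(1-\sigma)(1+v\eta e^\beta)\,w(T(0))\le w(T(0)).$$

The probability of rejection is at least $\sigma$. It is at most $\sigma+\sum_cE(1-1/Y_T(Gc))_+$. By translation invariance, the $Q$ terms of the sum are equal. Changing to uniform entries, the term $c=0$ becomes $E(Y_T(0)-1)_+$, because $Y_T(0)$ does not involve $T(0)$. By Lemma 4.5, the sum is at most $Q\cdot0.95^{\alpha/4}\le QK^{-12}\le\sigma$. □

The *residual distribution* has density proportional to $w(T(0))-\Psi(T)$. If we use it after each rejection, the combined density is exactly $w(T(0))$. There are only $N^{o(1)}$ matrices and noise vectors, so $Y_T$ and $\Psi$ can be computed by enumeration. Rejection sampling from the density $w(T(0))$ then produces the residual distribution in at most $1/\sigma$ expected attempts.

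To install a residual subtable we must know $x$ on all of its loci. We will choose those bits ourselves. This affects other tables, and we have to show that the effect does not spread.

Draw the scopes. Declare each table *free* independently with probability $\sigma$, and run a trial for each regular table that is not free. A table is a *seed* if it is free, irregular or rejected. Each table is a seed with probability at most $4\sigma$.

Initially the seeds are *open*. A locus of $U$ is *revealed* if an open table reads it. In successive rounds, open every table that reads two or more revealed loci, until nothing changes. Let $U'$ be the set of unrevealed loci of $U$.

**Lemma 5.5** *Let $t=\lceil N/K^5\rceil$. For large $N$, fewer than $t$ tables are opened, except with probability $2^{-t}$.*

*Proof.* Suppose that at least $t$ tables are opened. Grouping them by round and truncating gives disjoint nonempty sets $L_0,\dots,L_g$ of total size $t$. The tables in $L_0$ are seeds. For $j\ge1$, each table in $L_j$ reads one locus read by $L_{j-1}$ and a different locus read by $L_0\cup\dots\cup L_{j-1}$. We bound the expected number of such sequences with sizes $t_0,\dots,t_g$.

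The expected number of tables reading two specified loci is $K(K+1)/(N-1)$. Condition on the scopes in $L_0,\dots,L_{j-1}$. The other tables remain independent, and their probabilities of qualifying for $L_j$ sum to at most $\kappa t_{j-1}$, where

$$\kappa=\frac{K(K+1)^3\,t}{N-1}=O(1/K).$$

Using $z^l/l!\le8^{-l}e^{8z}$, the expected number of sequences is at most

$$\frac{(4\sigma N)^{t_0}}{t_0!}\prod_{j=1}^g\frac{(\kappa t_{j-1})^{t_j}}{t_j!}\le8^{-t}e^{32\sigma N+8\kappa t}=8^{-t}e^{o(t)}.$$

There are fewer than $2^t$ lists of sizes. □

When fewer than $t$ tables are open, only a fraction $O(K^{-3})$ of $U$ is revealed. An oracle answer rooted in $U'$ then lies entirely in $U'$ with probability at least $1/2$. By a *query within $U'$* we mean a query repeated until this happens.

**Plant(oracle)**

1. Draw the scopes, free tables and trials, and compute $U'$. Stop if $t$ or more tables are open.
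2. Draw a uniform mask $x^0\in\mathbb F_2^N$. Define $x=x^0+y$ on $U'$ and $x=x^0$ elsewhere. Only the latter bits are known. Write $x^{(i)}$ for the bits of $x$ at the loci of $S_i$ in $U$.
3. For each accepted table, with trial $(G,T)$, obtain a vector $b=x^{(i)}+Gc+\varepsilon$ as follows.
   - If the table is open, take $c=0$ and generate the noise.
   - If it has no revealed locus, query within $U'$ with the rows of $G$.
   - If it has exactly one revealed locus, in position $l$, restrict the other rows to the hyperplane $\{c:\langle a_l,c\rangle=0\}$, and query within $U'$ with these linear forms. Generate $b_l=x^{(i)}_l+\varepsilon_l$ directly.

   In each query the root is the first locus of $S_i$ in $U'$. Replace the other loci of $S_i$ in $U'$ by those returned, and add the mask to the returned bits. Let the subtable be $z\mapsto T(z+b)$.
4. For each seed draw a new $T$. Use the residual distribution if the table was rejected, and density $w(T(0))$ otherwise. Let the subtable be $z\mapsto T(z+x^{(i)})$.

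*Algorithm 2*

Every three rows of $G$ are independent, so the restricted forms in step 3 are distinct and nonzero. The query is therefore legal. The algorithm never needs the value of $y$, and it can also be run with the null oracle.

**Lemma 5.6** *With a planted oracle and any fixed secret $y$, the pair $(f,x)$ defined by Algorithm 2 is within total variation distance $N^{-\omega(1)}$ of the planted model.*

*Proof.* We first check that replacing loci preserves the joint distribution of scopes and trials. Condition on the free tables, the trials, the set $U'$, all scope entries outside $U'$ with their positions, and the first locus in $U'$ of each scope that has one. Changing the remaining loci within $U'$ does not change any $v_i$. By induction on the rounds, it does not change the opening process either, since that process reveals only loci outside $U'$. The remaining loci are therefore conditionally uniform, subject to being distinct within each scope, and independent between scopes. This is the distribution that step 3 supplies.

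The mask makes $x$ uniform and independent of the scopes, trials, noise and vectors $c$. Translate each subtable so that $x^{(i)}$ is at the origin. An accepted table becomes $T(\cdot+Gc+\varepsilon)$. Given the scopes, the matrices and the set of accepted tables, the vectors $c$ are independent of the tables $T$. By Lemma 5.4 we may omit the translations $Gc$ without changing the joint distribution.

Given the scopes, the translated subtables are thus independent of each other and of $x$. One that had a trial has density $\Psi(T)+(w(T(0))-\Psi(T))=w(T(0))$. The others have this density by construction. This is the planted model, and Lemma 5.5 bounds the probability of stopping. □

**Theorem 5.7** *Assume Hypothesis B, and let $C_0\ln N\le K=O(\log N)$. Every polynomial algorithm finds an optimal string of a random-model landscape with probability $o(1)$.*

*Proof.* Suppose that $\mathcal A$ succeeds with probability at least $\delta>0$ for infinitely many $N$. In the planted model, let $\mathcal E$ be the event that $\mathcal A(f)=x$ and $f(x)\in I$. By equation (4) and Lemma 5.3,

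$$P(\mathcal E)=E\Big[e^{\beta(f(\mathcal A(f))-\mu N)}\,\mathbf 1\{f(\mathcal A(f))\in I\}\Big]\ge\frac{\delta-o(1)}{\sqrt N(\ln N)^\beta},\tag{5}$$

where the expectation is over the random model.

We cannot afford $\sqrt N$ independent runs of Algorithm 2, since the oracle allows too few queries. Instead we use the free tables. Their entries $f_i[x]$ are independent with density $w$, and their locations are known, so they can be redrawn without any query.

Run Algorithm 2 with a planted oracle. Let $q$ be the conditional probability of $\mathcal E$ given everything except these entries and the random choices of $\mathcal A$. Put $q=0$ if the algorithm stops. Except with probability $N^{-\omega(1)}$ there are at least $\sigma N/2$ free tables. Since $\mathcal E$ requires $f(x)\in I$, the Berry–Esseen bound then gives

$$q\le q_{\max}=O\big(\ln N/\sqrt{\sigma N}\big).$$

By (5) and Lemma 5.6, there is a constant $c_1$ such that

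$$P(q\ge1/N)\ge\frac{Eq-1/N-N^{-\omega(1)}}{q_{\max}}\ge(\ln N)^{-c_1}.$$

Now apply $\mathcal A$ to $N^2$ versions of the landscape, redrawing these entries each time. Subtracting the mask from each output gives a guess for $y$ on $U'$. If $q\ge1/N$, some guess is correct except with probability $e^{-N}$.

To test the guesses, make one new query within $U'$ at each root in $U'$, using three distinct nonzero vectors with sum zero. A guess *passes* if, for at least $3/4$ of these answers, the sum of its bits at the three loci equals the sum of the three returned bits. With a planted oracle, the correct guess violates each equation with probability at most $3\eta$, so it passes with probability $1-o(1)$. With the null oracle, any guess passes with probability at most $e^{-|U'|/8}$, by Hoeffding's inequality.

Repeat the whole procedure $\lceil(\ln N)^{c_1+1}\rceil$ times, and report "planted" if any guess passes. Given $y$, the repetitions are independent. The error probability tends to zero for both oracles. With probability $1-o(1)$, the time is polynomial and the number of queries at each root is polylogarithmic.

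Finally, $2^D=O(\log\log N)$, so Theorem 4.1 applies. Its parameters satisfy $\ln N\le(\ln n)^2$ for large $N$. Hence $k=O(\log\log n)$ and $\eta=K^{-8}\ge(\log n)^{-O(1)}$. This contradicts Hypothesis B. □

## 6 Conclusion

Under Hypothesis A, the difference that Thompson and Wright found between adjacent and unrestricted interactions persists for typical instances. For $31\le K=O(\log N)$, one exact algorithm is polynomial on the adjacent model, while every exact algorithm is superpolynomial on almost all random-model landscapes. Under Hypothesis B, when $K$ is a large enough multiple of $\log N$, polynomial heuristics almost never find the optimum either. The near equality of the two correlation functions is therefore compatible with opposite average-case complexity.

Some assumption is unavoidable, since either conclusion implies $\mathrm P\ne\mathrm{NP}$. Our reductions also use large constants, and they give no useful bound at the sizes used in experiments.

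Three questions remain open. We have not treated $2\le K\le30$. For constant $K$, our result concerns algorithms with a guarantee, and does not exclude a heuristic that usually finds the optimum without being able to certify it. For logarithmic $K$, we have not excluded a heuristic that usually comes within a small constant factor of the optimum.

## References

Achlioptas, D., and Coja-Oghlan, A. (2008) Algorithmic barriers from phase transitions. *Proceedings of FOCS*.

Alekhnovich, M. (2003) More on average case vs approximation complexity. *Proceedings of FOCS*.

Allen, S. R., O'Donnell, R., and Witmer, D. (2015) How to refute a random CSP. *Proceedings of FOCS*. arXiv:1505.04383.

Barak, B., Kindler, G., and Steurer, D. (2013) On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. *Proceedings of ITCS*.

Bresler, G., and Harbuzova, A. (2026) Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

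Chan, S. O. (2016) Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, vol. 63.

Chen, W.-K., and Tang, S. (2025) On the fitness landscape in the *NK* model. arXiv:2508.12464.

Feige, U. (2002) Relations between average case complexity and approximation complexity. *Proceedings of STOC*.

Feldman, V., Perkins, W., and Vempala, S. (2015) Subsampled power iteration: a unified algorithm for block models and planted CSP's. *Proceedings of NIPS*.

Gao, Y., and Culberson, J. (2002) An analysis of phase transition in *NK* landscapes. *Journal of Artificial Intelligence Research*, vol. 17.

Håstad, J. (2009) On the approximation resistance of a random predicate. *Computational Complexity*, vol. 18.

Hwang, S., Schmiegelt, B., Ferretti, L., and Krug, J. (2018) Universality classes of interaction structures for *NK* fitness landscapes. *Journal of Statistical Physics*, vol. 172.

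Juels, A., and Peinado, M. (2000) Hiding cliques for cryptographic security. *Designs, Codes and Cryptography*, vol. 20.

Kauffman, S. A. (1993) *The Origins of Order*. Oxford University Press.

Kothari, P. K., Mori, R., O'Donnell, R., and Witmer, D. (2017) Sum of squares lower bounds for refuting any CSP. *Proceedings of STOC*. arXiv:1701.04521.

Raghavendra, P., Rao, S., and Schramm, T. (2017) Strongly refuting random CSPs below the spectral threshold. *Proceedings of STOC*.

Thompson, R. K., and Wright, A. H. (1996) Additively decomposable fitness functions. Computer Science Department, University of Montana.

Vafa, N., and Vaikuntanathan, V. (2025) Symmetric perceptrons, number partitioning and lattices. *Proceedings of STOC*.

Weinberger, E. (1995) NP completeness of Kauffman's N-k model, a tuneably rugged fitness landscape. Preprint.

Wright, A. H., Thompson, R. K., and Zhang, J. (2000) The computational complexity of N-K fitness functions. *IEEE Transactions on Evolutionary Computation*, vol. 4.
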